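\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\textup{Var}}
\newcommand{\se}{\textup{se}}
\newcommand{\sgn}{\textup{sgn}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Testing for treatment effect with partially adjusted generalized linear models under covariate-adaptive randomization:\\ necessary and sufficient conditions for validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate-adaptive randomization, the size of the model-based Wald test is understood for generalized linear models that contain no covariates. Many analyses, however, include some covariates and omit others. We extend the null distribution theory to any set of included covariates and to the score and likelihood ratio tests, with an error bound of the optimal order $n^{-1/2}$ under stratified randomization and minimization. For a given design and working model with discrete covariates, we then obtain necessary and sufficient conditions for each test to control the Type I error whatever is omitted. The variance function must be sufficiently concave and, unless the adjustment is saturated, a weight function attached to the test must be log-quadratic. For binary responses, each test has exactly one such link on the real line, up to location and scale. For the likelihood ratio test it is the probit link. Logistic regression, which is conservative under stratified randomization when unadjusted, can have asymptotic size arbitrarily close to one when partially adjusted.
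\end{abstract}

\section{Introduction}

Most covariate-adaptive designs balance the treatment arms within strata, on covariate margins, or both. Examples are stratified permuted blocks \cite{Zelen}, the biased coin \cite{Efron} applied within strata, minimization \cite{PS}, and the design of Hu and Hu \cite{HH}. The analysis often uses a regression model that leaves out part of the covariate information, together with the standard errors supplied by that model.

For linear models the consequences are well understood. Omitting randomization covariates from an additive model makes the usual test conservative \cite{SYZ,MHZ}. Under complete randomization with equal allocation, the model-based variance of the analysis of covariance remains correct under arbitrary misspecification \cite{WOR}.

For generalized linear models, Gail et al.\ \cite{GTP} found that omitted covariates inflate the size of the model-based score test under complete randomization in many models, though not in logistic regression. Li et al.\ \cite{LMQH} treated covariate-adaptive randomization. Their main theorem gives the limiting null distribution of the Wald statistic, for any link, when the working model contains no covariates. Under stratified randomization that test is conservative for logistic regression, valid for Poisson regression and anti-conservative for the exponential model. Zhai and Hu \cite{ZH} extended the theorem to several arms, again with no covariates in the working model. Neither paper gives a rate of convergence.

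When covariates are included, first-order limits come from the theory of misspecified likelihoods \cite{White,Kent}, and Wang et al.\ \cite{Wang} derived such limits for M-estimators under stratified randomization. Valid tests can then be built from robust variance estimators \cite{RvdL,Wang}. These results do not identify the models for which the ordinary, model-based tests can be trusted.

Our aim is to identify those models. We first strengthen the theorem of Li et al.\ to a finite-sample bound that covers any design, any set of included covariates and all three classical tests. Its order is $n^{-1/2}$ for the commonly used designs. Our main result, Theorem~\ref{thm:class}, then characterizes the combinations of design, working model, response family and link for which each test controls its size. The link plays no role in the unadjusted analysis, but it is decisive after partial adjustment.

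Section~\ref{sec:test} gives the null distributions, and Section~\ref{sec:valid} gives the conditions for validity. Section~\ref{sec:models} applies them to common models, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Tests under Generalized Linear Models with Partial Adjustment}\label{sec:test}

\subsection{Framework and Notations}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of the covariates and response $(X,Y)$. The covariates need not be discrete. Let $T_i\in\{0,1\}$ be the assignment and put $\epsilon_i=2T_i-1$. We work under the null hypothesis of no treatment effect, with a design that uses only the covariates. Thus $(T_1,\dots,T_n)$ is independent of $(Y_1,\dots,Y_n)$ given $(X_1,\dots,X_n)$.

Write $\nu=\nu(X)=\Ex[Y|X]$. The scaled imbalance of a function $g$ is
\[
B_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\,g(X_i).
\]
In this notation, Conditions (A) and (B) of Li et al.\ \cite{LMQH} are $\sqrt n B_n(1)=O_P(1)$ and $B_n(\nu)\Dcon N(0,\sigma_h^2)$.

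\subsection{Working Model and Test Statistics}

Let $Z=Z(X)\in\mathbb R^p$ be the included covariates, with first coordinate equal to $1$. The working model is
\begin{equation}\label{eq:work}
\Ex[Y_i|T_i,Z_i]=h(\beta^\top Z_i+\delta\epsilon_i),
\end{equation}
with response density $\exp[\{y\vartheta-b(\vartheta)\}/\phi+c(y,\phi)]$ and known $\phi$. Coding the treatment by $T_i$ in place of $\epsilon_i$ changes none of the statistics below.

The inverse link $h$ is a smooth function from an open interval $\mathcal I$ into the interior of the mean space, with $h'>0$. (A decreasing $h$ is handled by reversing the sign of its argument.) Let $\vartheta=\gamma(\eta)$ be the natural parameter at linear predictor $\eta$, and let $V$ be the variance function, so that $\gamma'=h'/V(h)$. Three weight functions will be needed:
\begin{equation}\label{eq:w}
w_0=V(h),\qquad w_1=h',\qquad w_2=\frac{(h')^2}{V(h)}.
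\end{equation}

Let $\theta=(\beta,\delta)$, let $\ell(\theta)$ be the working log-likelihood, and let $\se(\theta)^2$ be the $(\delta,\delta)$ entry of the inverse Fisher information. With $\hat\theta$ the unrestricted estimate and $\tilde\theta$ the estimate under $\delta=0$, the score, signed likelihood ratio and Wald statistics are
\[
S_0=\se(\tilde\theta)\,\partial_\delta\ell(\tilde\theta),\qquad
S_1=\sgn(\hat\delta)\sqrt{2\{\ell(\hat\theta)-\ell(\tilde\theta)\}},\qquad
S_2=\frac{\hat\delta}{\se(\hat\theta)}.
\]
Test $k$ rejects when $|S_k|>z_{1-\alpha/2}$, a quantile of the standard normal distribution function $\Phi$.

Put $s(\eta,y)=\gamma'(\eta)\{y-h(\eta)\}$. We use the following regularity condition.

\medskip\noindent\textbf{Condition (M).} There are a vector $\beta^*$, a compact interval $\mathcal J\subset\mathcal I$ and a constant $K$ such that $\eta^*=\beta^{*\top}Z\in\mathcal J$ and
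\begin{equation}\label{eq:score}
\Ex[Z\,s(\eta^*,Y)]=0 .
\end{equation}
The eigenvalues of $J_0=-\Ex[ZZ^\top\partial_\eta s(\eta^*,Y)]$ are at least $1/K$. Moreover $|Z|\le K$, $\var(Y|X)\ge1/K$ and $\Ex[|Y|^3|X]\le K$.
\medskip

We take $\hat\theta$ and $\tilde\theta$ to be the roots of the respective likelihood equations nearest to $\theta^*=(\beta^*,0)$, and set a statistic to zero if it is undefined. These roots are the maximum likelihood estimates when $Z=1$ or when $\ell$ is concave, as it is for canonical links and for probit regression.

\subsection{Main Results on the Null Distribution}

Let $\mu^*=h(\eta^*)$, and define
\[
f=\gamma'(\eta^*)(\nu-\mu^*),\qquad \sigma_\nu^2=\Ex[\gamma'(\eta^*)^2\var(Y|X)] .
\]
The function $f$ measures the part of the mean that the working model misses. By \eqref{eq:score}, $\Ex[Zf]=0$. The expected and observed information for $\delta$ are governed by
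\[
I_e=\Ex[w_2(\eta^*)],\qquad I_o=I_e-\Ex[\gamma''(\eta^*)(\nu-\mu^*)].
\]
Note that $I_o$ is the first diagonal entry of $J_0$, so $I_o\ge 1/K$. Put $v_k=\phi I_e^{1-k}I_o^{k}$ for $k=0,1,2$, and
\[
R_n=B_n(f)^2+\big|B_n\{Zw_2(\eta^*)\}\big|^2+\big|B_n\{Z\gamma''(\eta^*)(\nu-\mu^*)\}\big|^2 .
\]
Unless stated otherwise, $C$ denotes a constant that depends only on $K$, $\mathcal J$, $p$, the family and the link.

\begin{theorem}\label{thm:any}
Suppose that Condition (M) holds. Then for every design, every $n$ and $k=0,1,2$,
\[
\sup_x\left|P(S_k\le x)-\Ex\,\Phi\!\left(\frac{x\sqrt{v_k}-B_n(f)}{\sigma_\nu}\right)\right|
\le C\,\Ex\min\left\{1,\frac{1+R_n}{\sqrt n}\right\}.
\]
The Wald statistic computed from the observed information satisfies the bound with $k=1$.
\end{theorem}

\begin{remark}
If $Z=1$, then $\mu^*=\Ex[Y]$ and $I_o=I_e$. Conditions (A) and (B) give $R_n=O_P(1)$ and $B_n(f)\Dcon N(0,\gamma'(\eta^*)^2\sigma_h^2)$. Hence
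\[
S_2\Dcon N\left(0,\frac{\Ex[\var(Y|X)]+\sigma_h^2}{\phi V(\Ex[Y])}\right),
\]
which is Theorem 4 of Li et al.\ \cite{LMQH} and contains their Theorems 1--3.
\end{remark}

We next specialize to complete randomization and to two classes of designs.

\medskip\noindent\textbf{Design (S).} The covariate space is divided into any countable number of strata. The assignments in the strata follow independent copies of one $\pm1$ sequence, drawn independently of the patients. Its partial sums $d(m)$ satisfy $\Ex\, d(m)=0$ and $\Ex|d(m)|^3\le K$ for all $m$.

\medskip\noindent\textbf{Design (P).} There are finitely many sets $A_l$ of covariate values, with weights $a_l>0$. Let $D_i(A)=\sum_{j\le i}\epsilon_j1\{X_j\in A\}$. Given the past and $X_i$, the probability that $T_i=1$ is $\pi\big(\sum_{l:X_i\in A_l}a_lD_{i-1}(A_l)\big)$. The function $\pi$ is non-increasing, non-constant and bounded away from $0$ and $1$, and $\pi(-t)=1-\pi(t)$.
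\medskip

Design (S) covers stratified permuted blocks and stratified biased coins. Design (P) covers minimization with squared imbalances and the design of Hu and Hu.

\begin{theorem}\label{thm:rate}
Suppose that Condition (M) holds, and let $\tau_{k,n}^2=\{\sigma_\nu^2+\Ex B_n(f)^2\}/v_k$. Under complete randomization, Design (S) or Design (P),
\[
\sup_x|P(S_k\le x)-\Phi(x/\tau_{k,n})|\le C/\sqrt n,\qquad k=0,1,2 .
\]
Under Design (S), $C$ does not depend on the strata, and
\begin{equation}\label{eq:strat}
\Ex B_n(f)^2=\Ex[\var(f|\text{stratum})]+\frac1n\sum_j f_j^2\,\Ex[d(N_j)^2],
\end{equation}
where $N_j$ is the size of stratum $j$ and $f_j$ is the mean of $f$ in it. Under Design (P), $C$ depends also on the design and on the joint law of the indicators $1\{X\in A_l\}$, and $\Ex B_n(f)^2$ converges to a limit at the rate $n^{-1/2}$.
\end{theorem}

\begin{remark}
The order $n^{-1/2}$ cannot be improved. Take $Z=1$, Bernoulli$(1/2)$ responses and one stratum filled with complete blocks. The two arms then have equal numbers of successes with probability $\binom{n}{n/2}2^{-n}$, so $S_k$ has an atom of order $n^{-1/2}$ at zero.
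\end{remark}

\section{Necessary and Sufficient Conditions for Validity}\label{sec:valid}

As in Li et al.\ \cite{LMQH}, let $X$ now take finitely many values, each with positive probability. We fix its distribution, the design and the included covariates $Z$, whose coordinates are linearly independent.

\medskip\noindent\textbf{Condition (B$'$).} The imbalances at the different values of $X$, divided by $\sqrt n$, converge jointly to a centered, possibly degenerate, normal vector.
\medskip

Then $B_n(g)\Dcon N(0,\sigma^2(g))$ for a quadratic form $\sigma^2(\cdot)$. The condition holds for all the designs in Theorem~\ref{thm:rate}; for minimization it is due to Hu and Zhang \cite{HZ}.

Let $\cL=\{\beta^\top Z:\beta\in\mathbb R^p\}$. We assume that $\cL$ does not contain every function of $X$, since otherwise nothing is omitted. Write $g\perp\cL$ if $\Ex[Zg]=0$. The design will enter only through
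\[
\lambda_-=\min_{0\ne g\perp\cL}\frac{\sigma^2(g)}{\Ex[g^2]},\qquad
\lambda_+=\max_{0\ne g\perp\cL}\frac{\sigma^2(g)}{\Ex[g^2]} .
\]
Both numbers equal $1$ under complete randomization. Both equal $0$ when the imbalances at all values of $X$ are bounded in probability.

A \emph{null model} consists of a mean function $\nu$ with values in $h(\mathcal I)$, responses from the given exponential family with that mean, and a $\beta^*$ satisfying Condition (M). In other words, the truth is a generalized linear model with link $h$, and any functions of $X$ may be among its omitted terms. By Theorem~\ref{thm:any},
\[
S_k\Dcon N(0,\tau_k^2),\qquad \tau_k^2=\{\sigma_\nu^2+\sigma^2(f)\}/v_k .
\]

Let $\psi_k=(\log w_k)'$ and $r_V=V(\nu)-V(\mu^*)-V'(\mu^*)(\nu-\mu^*)$. Lemma~\ref{lem:id} in the Appendix gives the identity
\begin{equation}\label{eq:id}
\frac{v_k}{\phi}(\tau_k^2-1)=\Ex[\psi_k(\eta^*)f]+\Ex[\gamma'(\eta^*)^2r_V]+\frac{\sigma^2(f)}{\phi}-1\{k=2\}\frac{(I_e-I_o)^2}{I_e}.
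\end{equation}
Only the second and third terms are present in an unadjusted analysis, and both are of second order in $f$. The first term is linear in $f$, so it dominates under mild misspecification unless it vanishes. This leads to the next condition.

We call $\cL$ \emph{saturated} if it is closed under multiplication, that is, if it consists of all functions of one categorical variable. The unadjusted model is saturated. A linear trend over three or more levels is not, nor is a main-effects model for two crossed factors.

\medskip\noindent\textbf{Condition (L$_k$).} Either $\cL$ is saturated or $\log w_k$ is a polynomial of degree at most two.

\begin{theorem}\label{thm:class}
Suppose that the design satisfies Condition (B$'$), and let $k\in\{0,1,2\}$. All conditions on $V''$ below are required on $h(\mathcal I)$.
\begin{enumerate}
\item[(i)] $\tau_k^2\le1$ in every null model if and only if (L$_k$) holds and $V''\le-2\lambda_+/\phi$.
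\item[(ii)] $\tau_k^2=1$ in every null model if and only if (L$_k$) holds, $\lambda_-=\lambda_+$, $V''\equiv-2\lambda_+/\phi$ and, when $k=2$, (L$_1$) holds as well.
\item[(iii)] For $k=0,1$, $\tau_k^2\ge1$ in every null model if and only if (L$_k$) holds and $V''\ge-2\lambda_-/\phi$. For $k=2$ these conditions are necessary, and they are sufficient when (L$_1$) also holds.
\item[(iv)] If (L$_k$) fails, then both $\tau_k^2>1$ and $\tau_k^2<1$ occur in null models with $\max|\nu-\mu^*|$ arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (L$_k$) does not involve the design. Better balance can therefore relax the requirement on $V$, but it cannot compensate for an unsuitable link.
\end{remark}

\section{Test Size under Commonly Used Models}\label{sec:models}

\subsection{Probit and Other Binary Regressions}

For binary responses, $\phi=1$ and $V''=-2$. By Theorem~\ref{thm:class}, test $k$ controls its asymptotic size in every null model exactly when $\lambda_+\le1$ and (L$_k$) holds. Consider the links
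\[
h_0(\eta)=\frac{1+\sgn(\eta)\sqrt{1-e^{-\eta^2}}}{2},\qquad
h_1(\eta)=\Phi(\eta),\qquad
h_2(\eta)=\sin^2\!\Big\{\frac{\pi}{2}\Phi(\eta)\Big\}.
\]
The second is the probit link. The first is, up to scale, P\'olya's approximation to $\Phi$ \cite{Polya}.

\begin{theorem}\label{thm:binary}
Let the response be binary, and let $k\in\{0,1,2\}$.
\begin{enumerate}
\item[(i)] Suppose that $h=h_k$ and that Condition (M) holds, with arbitrary covariates and an arbitrary true mean. Under complete randomization, or under stratified permuted blocks or stratified biased coins with any number of strata,
\[
P(|S_k|>z_{1-\alpha/2})\le\alpha+C/\sqrt n .
\]
Under complete randomization and for $k=0,1$, the size is within $C/\sqrt n$ of $\alpha$.
\item[(ii)] In the setting of Section~\ref{sec:valid}, let $\cL$ be unsaturated and let $h$ map $\mathbb R$ onto $(0,1)$. If $\tau_k^2\le1$ in every null model, then $h(\eta)=h_k(c_1\eta+c_0)$ for some $c_1>0$ and $c_0$.
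\end{enumerate}
\end{theorem}

Thus, under these designs, a probit analysis needs no variance correction to control its asymptotic size, provided that it uses the likelihood ratio or the observed information. The reason is that $\psi_1(\eta)=-\eta$, so \eqref{eq:score} removes the first term of \eqref{eq:id}. The same cancellation is familiar from the information matrix test for probit models; see Orme \cite{Orme}.

\begin{remark}
The designs of Zhang \cite{Zhang} also have $\lambda_+\le1$. For minimization, the simulations of Zhao et al.\ \cite{Zhao} indicate that some imbalances are more variable than under complete randomization. Whenever $\lambda_+>1$, Theorem~\ref{thm:class} shows that no binary link controls the size in all null models.
\end{remark}

\subsection{Logistic Regression}

For the logit link, the three tests have a common limiting variance $\tau^2$, and $w_k=h(1-h)$ is not log-quadratic. Every unsaturated logistic working model is therefore anti-conservative in some null model, under every design satisfying (B$'$). The next theorem describes the extent of the inflation.

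\begin{theorem}\label{thm:logit}
Consider logistic regression in the setting of Section~\ref{sec:valid}.
\begin{enumerate}
\item[(i)] For each $t>0$ there is a main-effects logistic model with two independent covariates, taking three and two values, with the following property. If only the first covariate is included, then $\tau^2>t$ under every design satisfying (B$'$).
\item[(ii)] If $\sigma^2(f)=0$ and $|\eta^*|\le2u_0$, then
\[
\tau^2\le1+\min_{a}\max_{0\le u\le u_0}(\sinh u-au\cosh u)^2 .
\]
\end{enumerate}
\end{theorem}

In the models of part (i), with blocks stratified on both covariates, the unadjusted test is conservative and the fully adjusted test is valid. Yet the partially adjusted test has asymptotic size as close to one as desired.

Part (ii) shows that, under full stratification, serious inflation requires extreme fitted probabilities. If they lie in $[0.1,0.9]$, the choice $a=0.775$ gives $\tau^2<1.008$, so a nominal 5\% test has asymptotic size below 5.1\%. If they lie in $[0.01,0.99]$, the choice $a=0.469$ gives $\tau^2<1.25$ and a size below 8\%.

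\subsection{Poisson, Linear and Exponential Models}

Table~\ref{tab:models} follows from Theorem~\ref{thm:class} by inspecting \eqref{eq:w}. The validity of log-linear Poisson regression found by Li et al.\ persists under every partial adjustment. Their conclusion for the exponential model with canonical link does not, because there $w_k=\eta^{-2}$.

\begin{table}[ht]
\centering
\caption{Asymptotic behavior for an unsaturated working model when $\lambda_+=0$.}\label{tab:models}
\medskip
\begin{tabular}{llccc}
Response & Link & Score & Likelihood ratio & Wald\\ \hline
Bernoulli & logit, complementary log-log & $\gtrless$ & $\gtrless$ & $\gtrless$\\
Bernoulli & probit, log, identity & $\gtrless$ & $\le$ & $\gtrless$\\
Poisson & log & $=$ & $=$ & $=$\\
Poisson & identity & $\gtrless$ & $=$ & $\gtrless$\\
Poisson & square root & $\gtrless$ & $\gtrless$ & $\le$\\
Normal, known variance & identity & $=$ & $=$ & $=$\\
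Exponential & canonical & $\gtrless$ & $\gtrless$ & $\gtrless$\\
Exponential & log & $\ge$ & $\ge$ & $\ge$\\ \hline
\end{tabular}

\medskip
\parbox{0.88\textwidth}{\small Note: $\le$, $=$ and $\ge$ compare the size with $\alpha$ in every null model; $\gtrless$ means that both strict inequalities occur. The Wald test uses the Fisher information.}
\end{table}

\section{Conclusions}\label{sec:concl}

We have extended the null distribution theory of the unadjusted Wald test to partially adjusted models and to the three classical tests, with an optimal error rate, and have determined when each test controls its size. With an unsaturated adjustment the answer depends on the link. For binary responses it favors the probit likelihood ratio test over the logistic tests.

Some questions remain. We have no closed form for $\lambda_\pm$ under minimization, although these numbers involve no responses and can be evaluated by simulating the design \cite{Zhao}. For the Wald test, Theorem~\ref{thm:class}(iii) leaves a gap between the necessary and the sufficient conditions for being always anti-conservative. Estimated dispersion parameters and confidence intervals under a non-null effect are not treated here.

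\section*{Appendix: Proofs}

We begin with three lemmas. Let $u_i=(Z_i,\epsilon_i)$ and
\[
U(\theta)=\frac1n\sum_iu_is(\theta^\top u_i,Y_i),\qquad J(\theta)=-\partial_\theta U(\theta),\qquad
I(\theta)=\frac1n\sum_iu_iu_i^\top w_2(\theta^\top u_i).
\]
The score and the Fisher information are $nU/\phi$ and $nI/\phi$. Write $U_\delta$ for the last coordinate of $U$. Put $J^*=\mathrm{diag}(J_0,I_o)$ and $I^*=\mathrm{diag}(\Ex[ZZ^\top w_2(\eta^*)],I_e)$. Both have eigenvalues in $[1/C,C]$; for $I^*$ this uses $J_0\le C\,\Ex[ZZ^\top]$. Let $\Xi$ be the vector formed by the entries of
\[
\sqrt n\,U(\theta^*),\quad \sqrt n\{J(\theta^*)-J^*\},\quad \sqrt n\{I(\theta^*)-I^*\},\quad n^{-1/2}\sum_i(|Y_i|-\Ex|Y|).
\]

\begin{lemma}\label{lem:exp}
Under Condition (M) there is a constant $\rho_0>0$ such that, whenever $|\Xi|\le\rho_0\sqrt n$,
\[
|\sqrt{v_k}\,S_k-\sqrt n\,U_\delta(\theta^*)|\le C|\Xi|^2/\sqrt n,\qquad k=0,1,2 .
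\]
The observed-information Wald statistic satisfies this with $k=1$.
\end{lemma}

\begin{proof}
Let $\rho=|\Xi|/\sqrt n\le\rho_0\le1$. On a ball of fixed radius around $\theta^*$, every $\theta^\top u_i$ lies in a fixed compact subinterval of $\mathcal I$. Since $n^{-1}\sum|Y_i|\le C$, the maps $J(\cdot)$ and $I(\cdot)$ are $C$-Lipschitz on that ball.

If the radius and then $\rho_0$ are small enough, $\theta\mapsto\theta+J^{*-1}U(\theta)$ has derivative of norm at most $1/2$ on the ball and maps the ball into itself. So $U$ has exactly one root there, which is $\hat\theta$, and $|\hat\theta-\theta^*|\le C\rho$. The same argument with $\delta=0$ gives $|\tilde\theta-\theta^*|\le C\rho$. On the convex hull of $\theta^*,\hat\theta,\tilde\theta$ we therefore have $J=J^*+O(\rho)$ and $I=I^*+O(\rho)$.

The equation $U(\theta^*)=\{J^*+O(\rho)\}(\hat\theta-\theta^*)$ gives
\begin{equation}\label{eq:dhat}
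I_o\hat\delta=U_\delta(\theta^*)+O(\rho^2).
\end{equation}
Likewise $U(\tilde\theta)=\{J^*+O(\rho)\}(\hat\theta-\tilde\theta)$. The first $p$ coordinates on the left vanish and $J^*$ is block diagonal, so $\hat\beta-\tilde\beta=O(\rho|\hat\delta|)$. The last coordinate, and a Taylor expansion of $\ell$ at $\hat\theta$, then give
\[
U_\delta(\tilde\theta)=I_o\hat\delta\{1+O(\rho)\},\qquad
2\{\ell(\hat\theta)-\ell(\tilde\theta)\}=\frac{nI_o\hat\delta^2}{\phi}\{1+O(\rho)\}.
\]
At both estimates, $\se^2=\phi(nI_e)^{-1}\{1+O(\rho)\}$. With the observed information, $I_o$ replaces $I_e$. In every case $\sqrt{v_k}S_k=\sqrt nI_o\hat\delta\{1+O(\rho)\}$. The claim follows from \eqref{eq:dhat} and $\hat\delta=O(\rho)$.
\end{proof}

The next lemma uses Lindeberg's replacement with a predictable variance, a device found in Bolthausen \cite{Bolt}. In our application the noise in the responses supplies the smoothing.

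\begin{lemma}\label{lem:mart}
Let $\Delta_1,\dots,\Delta_N$ be martingale differences, and let $Q$ be the sum of their conditional variances. For $a>0$, $\sigma\ge0$ and an absolute constant $C$,
\[
\sup_x\left|\Ex\,\Phi\Big(\frac{x-\sum\Delta_i}{a}\Big)-\Phi\Big(\frac{x}{\sqrt{a^2+\sigma^2}}\Big)\right|
\le C\left(\frac{\sum\Ex|\Delta_i|^3}{a^3}+\frac{\Ex|Q-\sigma^2|}{a^2}\right).
\]
\end{lemma}

\begin{proof}
Let $t_0=\sigma^2+a^2/2$. Replace $\Delta_i$ by zero if the sum of the first $i$ conditional variances exceeds $t_0$. This rule is predictable. It has an effect only on $\{Q>t_0\}$, an event of probability at most $2\Ex|Q-\sigma^2|/a^2$. Let $W_i$ and $Q_i\le t_0$ be the partial sums of the modified differences and of their conditional variances.

For $t\le t_0$ put $F(y,t)=\Phi\{(x-y)/\sqrt{a^2+\sigma^2-t}\}$. Then $|\partial_y^3F|\le C/a^3$ and $|\partial_tF|\le C/a^2$. With $q_i=Q_i-Q_{i-1}$, the value $F(W_{i-1},Q_{i-1})$ is the average of $F(W_{i-1}+\sqrt{q_i}\,\xi,Q_i)$ over a standard normal $\xi$.

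Expand this and $F(W_i,Q_i)$ in the first argument around $W_{i-1}$. The conditional means of the terms up to second order agree. Since $\Ex q_i^{3/2}\le\Ex|\Delta_i|^3$,
\[
|\Ex F(W_i,Q_i)-\Ex F(W_{i-1},Q_{i-1})|\le C\,\Ex|\Delta_i|^3/a^3 .
\]
Sum over $i$. Finally, on $\{Q\le t_0\}$ we have $|F(W_N,Q_N)-F(\sum\Delta_i,\sigma^2)|\le C|Q-\sigma^2|/a^2$, and elsewhere this difference is at most one.
\end{proof}

\begin{lemma}\label{lem:id}
Suppose that Condition (M) holds and that $\var(Y|X)=\phi V(\nu)$. Then \eqref{eq:id} holds. For arbitrary covariates it holds with $\tau_{k,n}^2$ and $\Ex B_n(f)^2$ in place of $\tau_k^2$ and $\sigma^2(f)$.
\end{lemma}

\begin{proof}
Since $w_k=V(h)(\gamma')^k$ and $h'=V(h)\gamma'$, we have $\psi_k=\gamma'V'(h)+k\gamma''/\gamma'$. Hence
\begin{equation}\label{eq:psi}
\Ex[\psi_k(\eta^*)f]=\Ex[\psi_0(\eta^*)f]+k(I_e-I_o).
\end{equation}
Substituting $V(\nu)=V(\mu^*)+V'(\mu^*)(\nu-\mu^*)+r_V$ in $\sigma_\nu^2$ gives
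\[
\sigma_\nu^2/\phi=I_e+\Ex[\psi_0(\eta^*)f]+\Ex[\gamma'(\eta^*)^2r_V].
\]
On the other hand,
\[
v_k/\phi=I_e-k(I_e-I_o)+1\{k=2\}(I_e-I_o)^2/I_e .
\]
Subtract the last display from the one before it, add the design term, and use \eqref{eq:psi}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:any}}]
We use the following consequence of Chen and Shao \cite[Theorem 2.1]{CS}. Let $Y_1,\dots,Y_n$ be independent, and let $\xi_i$ be centered functions of $Y_i$ such that $W=\sum\xi_i$ has variance one. Let $\Lambda$ be a function of all the variables, and let $\Lambda_i$ be a function of all but $Y_i$. Then
\begin{equation}\label{eq:CS}
\sup_x|P(W+\Lambda\le x)-\Phi(x)|\le6.1\sum\Ex|\xi_i|^3+\Ex|W\Lambda|+\sum\Ex|\xi_i(\Lambda-\Lambda_i)| .
\end{equation}

Write $P_*$ and $\Ex_*$ for probability and expectation given all covariates and assignments. Under $P_*$ the responses are independent. We have $\Xi=m+\zeta$, where $m=\Ex_*\Xi$, $\zeta=\sum\zeta_i$, and $\zeta_i$ is a centered function of $Y_i$ with $\Ex_*|\zeta_i|^3\le Cn^{-3/2}$.

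The entries of $m$ that come from $U_\delta$ and from the off-diagonal blocks of $J$ and $I$ are linear combinations of the imbalances in $R_n$. By \eqref{eq:score} and $\epsilon_i^2=1$, each other entry has the form $n^{-1/2}\sum\{g(X_i)-\Ex g\}$ with $|g|\le C$. Thus $|m|^2\le C(R_n+H_n)$ for a variable $H_n\ge0$ with $\Ex H_n\le C$.

Next, $\sqrt nU_\delta(\theta^*)=B_n(f)+s_nW$, where $W=\sum\xi_i$ and
\[
\xi_i=\frac{\epsilon_i\gamma'(\eta_i^*)\{Y_i-\nu(X_i)\}}{s_n\sqrt n},\qquad
s_n^2=\frac1n\sum\gamma'(\eta_i^*)^2\var(Y_i|X_i)\in[1/C,C].
\]
Put $\Lambda=C_1(|m|^2+|\zeta|^2)/\sqrt n$ for a large constant $C_1$. By Lemma~\ref{lem:exp} and Markov's inequality,
\[
W-\Lambda\le\{\sqrt{v_k}S_k-B_n(f)\}/s_n\le W+\Lambda
\]
outside an event of $P_*$-probability at most $C(1+|m|^2)/n$.

The inequalities of H\"older and Rosenthal give $\Ex_*|W\Lambda|\le C(1+|m|^2)/\sqrt n$. Define $\Lambda_i$ by replacing $\zeta$ with $\zeta-\zeta_i$, which is independent of $Y_i$. Then
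\[
\Ex_*|\xi_i(\Lambda-\Lambda_i)|\le\frac{C}{\sqrt n}\Big\{\Ex_*(|\xi_i||\zeta_i|)\,\Ex_*|\zeta-\zeta_i|+\Ex_*(|\xi_i||\zeta_i|^2)\Big\}\le Cn^{-3/2}.
\]
Applying \eqref{eq:CS} to $W\pm\Lambda$, we obtain
\[
\sup_x\left|P_*(S_k\le x)-\Phi\Big(\frac{x\sqrt{v_k}-B_n(f)}{s_n}\Big)\right|\le\min\left\{1,\frac{C(1+R_n+H_n)}{\sqrt n}\right\}.
\]
Replacing $s_n$ by $\sigma_\nu$ costs at most $C|s_n^2-\sigma_\nu^2|$, whose mean is at most $C/\sqrt n$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
Let $|g|\le C$. For each design we show that $B_n(g)=\sum\Delta_i+e_n$, with martingale differences $\Delta_i$ whose conditional variances sum to $Q$, and
\begin{equation}\label{eq:need}
\Ex Q\le C,\qquad \sum\Ex|\Delta_i|^3\le C/\sqrt n,\qquad \var(Q)\le C/n,\qquad \Ex e_n^2\le C/n .
\end{equation}
This suffices. Indeed, \eqref{eq:need} gives $\Ex R_n\le C$ and $\Ex B_n(f)^2=\Ex Q+O(n^{-1/2})$. The term $e_n$ can be dropped in Theorem~\ref{thm:any} because $\Phi$ is Lipschitz. Lemma~\ref{lem:mart} with $a=\sigma_\nu$ and $\sigma^2=\Ex B_n(f)^2$ then gives the bound.

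Under complete randomization, take $\Delta_i=\epsilon_ig(X_i)/\sqrt n$ and $e_n=0$.

\emph{Design (S).} Let $j(i)$ be the stratum of patient $i$, and start the filtration with all these labels. First reveal the sequences $d_j$ of the at most $n$ occupied strata, one at a time, with differences $g_jd_j(N_j)/\sqrt n$. Then reveal $X_1,\dots,X_n$, with differences $\epsilon_i\{g(X_i)-g_{j(i)}\}/\sqrt n$. These at most $2n$ differences sum to $B_n(g)$, and each has third absolute moment at most $Cn^{-3/2}$. With $q(m)=\Ex\, d(m)^2\le C$ and $q(0)=0$,
\[
nQ=\sum_jg_j^2q(N_j)+\sum_i\var\{g(X_i)|j(i)\}\le Cn .
\]
Taking means gives \eqref{eq:strat}. Changing one label changes $nQ$ by at most $C$, so the Efron--Stein inequality gives $\var(Q)\le C/n$.

\emph{Design (P).} We follow the Markov chain approach of \cite{HH,HZ}, and solve Poisson's equation twice. Let $\chi(x)=(1\{x\in A_l\})_l$ and $M_i=\sum_{j\le i}\epsilon_j\chi(X_j)$. This is an irreducible Markov chain on the lattice generated by the values of $\chi(X)$ that have positive probability. Denote its kernel by $\mathsf P$. Use the inner product $\langle m,m'\rangle=\sum a_lm_lm'_l$ and its norm.

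There are $\kappa,y_0>0$ with $y\{2\pi(y)-1\}\le-\kappa(|y|-y_0)$ for all $y$. Also, $m\mapsto\Ex|\langle m,\chi(X)\rangle|$ is a norm on the span of the lattice. So a step $e$ from $m$ satisfies $\Ex\langle m,e\rangle\le-c|m|+C$ for some $c>0$. Since
\[
|m+e|-|m|\le\frac{\langle m,e\rangle}{|m|}+\frac{|e|^2}{2|m|},
\]
the mean increment of $|M_i|$ is at most $-c/2$ outside a finite set $F$. The steps are bounded. Hence, for every sufficiently small $t>0$, the function $L(m)=e^{t|m|}$ satisfies
\begin{equation}\label{eq:drift}
\mathsf PL\le\varrho L+C1_F\qquad\text{for some }\varrho<1 .
\end{equation}
Fix $t$ so that \eqref{eq:drift} holds for $L$, $L^2$ and $L^4$. Then $\sup_i\Ex L(M_i)^4\le C$.

An irreducible countable chain satisfying \eqref{eq:drift} has a unique stationary law $\Pi$, with $\Pi(L)<\infty$. For each $|G|\le L$, the equation $\hat G-\mathsf P\hat G=G-\Pi(G)$ has a solution with $|\hat G|\le CL$. Aperiodicity is not required \cite[Theorems 11.3.4, 14.3.7 and 17.4.2]{MT}.

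Apply this to the bounded function $G(m)=\Ex[\epsilon_ig(X_i)|M_{i-1}=m]$. The kernel is invariant under $m\mapsto-m$ and $G$ is odd, so $\Pi(G)=0$. Therefore
\[
\Delta_i=\{\epsilon_ig(X_i)+\hat G(M_i)-\hat G(M_{i-1})\}/\sqrt n
\]
are martingale differences with $|\Delta_i|\le CL(M_{i-1})/\sqrt n$, and $e_n=\{\hat G(0)-\hat G(M_n)\}/\sqrt n$. Moreover $nQ=\sum_iH(M_{i-1})$ for a function $0\le H\le CL^2$. Solving Poisson's equation for $H$, with $L^2$ in place of $L$, gives $|\hat H|\le CL^2$ and
\[
n\{Q-\Pi(H)\}=\hat H(0)-\hat H(M_n)+\sum_i\{\hat H(M_i)-\mathsf P\hat H(M_{i-1})\}.
\]
The last sum is a martingale, so the right side has second moment at most $Cn$. This proves \eqref{eq:need}, and also $\Ex B_n(g)^2=\Pi(H)+O(n^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:class}}]
Call $\eta\in\cL$ admissible if its values lie in $\mathcal I$. We first show that
\begin{equation}\label{eq:closed}
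(\mathrm L_k)\iff\psi_k(\eta)\in\cL\ \text{ for every admissible }\eta .
\end{equation}
If $\psi_k$ is affine, the right side holds because $1\in\cL$. If $\cL$ is saturated, it holds because on a finite set every function of $\eta$ is a polynomial in $\eta$. Conversely, suppose that the right side holds and that $\cL$ is not saturated. By polarization there is $u\in\cL$ with $u^2\notin\cL$. For $a\in\mathcal I$ and small $|t|$ we have $\psi_k(a+tu)\in\cL$. Differentiating twice at $t=0$ gives $\psi_k''(a)u^2\in\cL$, so $\psi_k''(a)=0$. This proves \eqref{eq:closed}.

\emph{Sufficiency.} In every null model $f\perp\cL$. Under (L$_k$), the first term of \eqref{eq:id} is therefore zero. If $V''\le-2\lambda_+/\phi$, Taylor's formula gives
\[
\Ex[\gamma'(\eta^*)^2r_V]\le-\lambda_+\Ex[f^2]/\phi\le-\sigma^2(f)/\phi ,
\]
and hence $\tau_k^2\le1$. If $V''\ge-2\lambda_-/\phi$, the reverse inequalities hold with $\lambda_-$. The last term of \eqref{eq:id} is absent for $k=0,1$. For $k=2$ it vanishes under (L$_1$) and (L$_2$), because \eqref{eq:psi} gives $I_e-I_o=\Ex[(\psi_2-\psi_1)(\eta^*)f]$. This proves sufficiency in (i), (ii) and (iii).

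\emph{Necessity.} For admissible $\eta$, $g\perp\cL$ and small $|t|$, let
\begin{equation}\label{eq:pert}
\nu_t=h(\eta)+tg/\gamma'(\eta).
\end{equation}
Then \eqref{eq:score} holds with $\eta^*=\eta$ and $f=tg$. As $t\to0$, $J_0$ tends to the positive definite matrix $\Ex[ZZ^\top w_2(\eta)]$. So \eqref{eq:pert} defines a null model. In it, the right side of \eqref{eq:id} equals
\[
t\,\Ex[\psi_k(\eta)g]+O(t^2).
\]
If (L$_k$) fails, \eqref{eq:closed} allows us to choose $\eta$ and $g$ with $\Ex[\psi_k(\eta)g]\ne0$. Taking both signs of $t$ proves (iv), and with it the necessity of (L$_k$) in (i)--(iii).

Now let $\eta$ be a constant $a\in\mathcal I$. Since $\Ex g=0$, the first and last terms of \eqref{eq:id} vanish, and the right side equals
\[
t^2\left\{\tfrac12V''(h(a))\,\Ex[g^2]+\sigma^2(g)/\phi\right\}+o(t^2).
\]
Choosing $g$ to attain $\lambda_+$, or $\lambda_-$, proves the necessity of the bound on $V''$ in (i), or in (iii).

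If $\tau_k^2=1$ in every null model, both bounds hold. This forces $\lambda_-=\lambda_+$ and $V''\equiv-2\lambda_+/\phi$. The first three terms of \eqref{eq:id} then sum to zero in every null model. For $k=2$ it follows that $I_e=I_o$, so $\Ex[\psi_1(\eta^*)f]=\Ex[\psi_2(\eta^*)f]=0$. Applied to all the models \eqref{eq:pert}, this shows that $\psi_1(\eta)\in\cL$ for every admissible $\eta$, which is (L$_1$).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:binary}}]
We first find all links from $\mathbb R$ onto $(0,1)$ for which $\log w_k$ has degree at most two. Write $u=c_1\eta+c_0$ with $c_1>0$.

For $k=0$, the function $w_0=h(1-h)$ has maximum $1/4$ and tends to zero at $\pm\infty$. So $h(1-h)=e^{-u^2}/4$, and $h=h_0(u)$. For $k=1$, $w_1=h'$ is a probability density, hence a normal density, and $h=\Phi(u)$. For $k=2$, $\sqrt{w_2}$ is the derivative of $2\arcsin\sqrt h$, which increases from $0$ to $\pi$. So $2\arcsin\sqrt h=\pi\Phi(u)$, and $h=h_2(u)$. Conversely, each $h_k$ is smooth, has a positive derivative, and makes $\log w_k$ quadratic. Part (ii) now follows from Theorem~\ref{thm:class}(i).

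For (i), $\psi_k$ is affine and $r_V=-(\nu-\mu^*)^2$. Lemma~\ref{lem:id} and \eqref{eq:score} give
\[
v_k(\tau_{k,n}^2-1)=\Ex B_n(f)^2-\Ex[f^2]-1\{k=2\}(I_e-I_o)^2/I_e .
\]
Under complete randomization, $\Ex B_n(f)^2=\Ex[f^2]$. For permuted blocks and the biased coin, the conditional mean of each step of $d$ is zero or points toward the origin. Hence $\Ex\,d(m)^2\le m$, and \eqref{eq:strat} gives $\Ex B_n(f)^2\le\Ex[f^2]$. Theorem~\ref{thm:rate} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:logit}}]
For the logit link, $\gamma'=1$ and $\tau^2=\{\Ex V(\nu)+\sigma^2(f)\}/\Ex V(\mu^*)$.

(i) Fix $m>\max(2,t)$. Let the covariate $x_1$ take the values $-1,1,m$, and let $x_2$ be an independent fair sign. Take $Z=(1,x_1)$ and $\nu=h(4ax_1+2ax_2)$. Put $r(x_1)=\Ex[\nu|x_1]-h(3ax_1)$. Since $4m-2>3m$, we have, as $a\to\infty$,
\[
r(-1)=-r(1)\sim\tfrac12e^{-2a},\qquad r(m)\sim e^{-3ma}.
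\]
Let $c(-1)=m-1$, $c(1)=-(m+1)$ and $c(m)=2$. For large $a$, the ratios $c(x)/r(x)$ are positive. Set $P(x_1=x)=c(x)/\{Nr(x)\}$, where $N$ is the normalizing constant. Since $\sum c(x)=\sum xc(x)=0$, equation \eqref{eq:score} holds with $\eta^*=3ax_1$, and Condition (M) is satisfied.

At $x=\pm1$, $\Ex[V(\nu)|x_1=x]/|r(x)|\to1$ and $V(h(3ax))/|r(x)|\to0$. At $x=m$, these two limits are $0$ and $1$. Hence $N\,\Ex V(\nu)\to2m$ and $N\,\Ex V(\mu^*)\to2$. For large $a$, it follows that $\tau^2\ge\Ex V(\nu)/\Ex V(\mu^*)>t$, whatever the design.

(ii) Put $u=\eta^*/2$. Then $\psi_k(\eta^*)=-\tanh u$ and $V(\mu^*)=1/(4\cosh^2u)$. Since $\Ex[uf]=0$, identity \eqref{eq:id} gives, for every $a$,
\begin{align*}
(\tau^2-1)\,\Ex V(\mu^*)&=\Ex[(au-\tanh u)f-f^2]\le\tfrac14\Ex[(au-\tanh u)^2]\\
&=\Ex[V(\mu^*)(\sinh u-au\cosh u)^2].
\end{align*}
The squared factor is even in $u$, and the bound follows.
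\end{proof}

\end{document}
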